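# The Bias From Ignoring Health Disparities Can Reverse Exactly When Smooth Disease Trajectories Cross

Claude

*Autonomous unpublished manuscript*

## Abstract

A disease progression model that ignores health disparities is expected to underestimate the severity of underserved patients. Existing theory addresses this for a single observation. We ask when it holds for a patient's complete record. We consider all severity processes that are smoother than Brownian motion and have bounded marginal densities, with no Gaussian, Markov or parametric assumption on the process. For disparities in initial severity or visit frequency, we prove that a group-blind model underestimates current severity on every record if and only if patients' trajectories never cross. For disparities in progression, the guarantee always fails somewhere along the estimated trajectory. The smoothness threshold is sharp. In the linear model of Chiang et al. (2025), reversal is typical: if a group differs only by entering care sicker, almost every one of its patients is eventually, and permanently, *over*estimated.

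**Data and Code Availability.** This paper is theoretical and uses no data or code.

## 1. Introduction

Disease progression models infer a latent severity from measurements taken over a sequence of visits. Chiang et al. (2025) built such a model around three health disparities: an underserved group may enter care sicker, progress faster, or visit less often at a given severity. For each disparity, they give a theorem stating that a model blind to the group underestimates that group's severity.

The direction of this bias determines which patients gain priority when the disparity is taken into account. However, those theorems condition on one feature vector or one visit indicator, while a fitted progression model uses the whole record. With several visits, a higher inferred starting point is offset by a lower inferred rate of progression, and the offset can overshoot. We therefore ask: *for which progression models does ignoring a disparity underestimate the underserved group, whatever the record shows?*

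We answer this for severity processes that are smoother than Brownian motion and have bounded marginal densities.

1. **Initial severity and visit frequency.** The guarantee holds for current severity if and only if trajectories never cross. A model in which one patient can overtake another therefore lacks it (Theorem 1).
2. **Progression.** If the groups progress differently in any way, some records lead to overestimation at some point of the trajectory (Theorem 2).
3. **Sharpness.** Theorem 1 fails for Brownian progression, and it fails without the density bound (Theorem 3).

We then return to the linear model of Chiang et al. There, an explicit condition on the visit times forces a reversal regardless of the measured values, and the average bias of the group reverses as well (Theorem 4).

## 2. Related Work

**Disparities in progression models.** The closest work is Chiang et al. (2025), from which we take the observation model, the three disparities and the definition of bias. Benitez-Aurioles et al. (2026) correct for group-dependent testing in a hidden Markov model. Sharvit and Mandel (2026) study how differential detection distorts risk estimates based on history. These papers do not characterize the progression laws under which the bias has a fixed sign.

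**Monotone Bayesian updating.** Total positivity gives the classical *sufficient* conditions for ordered priors to yield ordered posteriors (Karlin and Rinott, 1980; Krishnamurthy, 2015). Our Brownian example applies that theory. For Gaussian vectors, total positivity is a sign condition on the precision matrix (Karlin and Rinott, 1983). Pinquet (2020) uses related conditions to obtain nonnegative weights in linear forecasts. In the other direction, linear tracking loops with two integrators are known to overshoot (Seron et al., 1997), and our Gaussian example in §5 reflects the same effect. Our contribution is a *necessary* condition for nonlinear, non-Markov processes with informative visits. We know of no earlier result of this kind.

**Reversals in statistical discrimination.** Fryer (2007) obtains belief reversals through selection. Bohren et al. (2019) show that discrimination cannot reverse in a model with fixed ability and a common, correct Bayesian evaluator, and they interpret observed reversals as evidence of biased beliefs. Fixed abilities are non-crossing trajectories. For an evaluator who sees the signals themselves, Theorem 1 shows that a correct model *must* produce some reversals once smooth trajectories can cross.

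## 3. Model

Each patient has a group $A\in\{0,1\}$, where group 1 is underserved, and a severity process $Z=(Z_t)_{t\ge0}$. We assume continuous paths and $\mathbb E|Z_t|<\infty$. We write $P$ for the law of $(A,Z)$ and assume that

$$\pi_T:=P(A=1\mid Z_s,\ s\le T)\in(0,1)\quad\text{a.s.}$$

We write $\pi_0=\pi(Z_0)$.

The first visit is at $t_0=0$. Given $(A,Z)$, later visits $t_1<t_2<\cdots$ form a Poisson process with rate $\kappa_Ae^{\beta Z_t}$, where $\beta\ge0$ and $0<\kappa_1\le\kappa_0$. A visit at time $t$ records

$$X_t=FZ_t+b+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\Psi),$$

with independent noise, $F\ne0$ and $\Psi$ positive definite. The *record* $H_T$ consists of all visit times and features in $[0,T]$.

Let $J=F^\top\Psi^{-1}F$, $\varphi(u)=e^{-Ju^2/2}$ and $\Lambda_T=\int_0^Te^{\beta Z_s}ds$. For a record with $n$ follow-up visits, completing the square in Bayes' rule gives

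$$P(dA,dZ\mid H_T)\ \propto\ \kappa_A^n\,e^{-\kappa_A\Lambda_T}\prod_{i=0}^n\varphi(Z_{t_i}-y_i)\ P(dA,dZ). \tag{1}$$

Here $y_i=\big(F^\top\Psi^{-1}(X_{t_i}-b)+\beta\mathbf 1_{i\ge1}\big)/J$, which can be any real number.

**Capturing disparities.**

1. There is a **disparity in initial severity** if $\pi$ is strictly increasing. This is the strict monotone likelihood ratio condition of Chiang et al.
2. The groups *progress alike* if $\pi_T=\pi(Z_0)$ a.s. for every $T$. Otherwise there is a **disparity in progression**.
3. There is a **disparity in visit frequency** if $\kappa_1<\kappa_0$ and $\beta>0$.

**Bias.** For $t\le T$, the expected error of the group-blind estimate for an underserved patient is

$$B_t(H_T)=\mathbb E[Z_t\mid H_T]-\mathbb E[Z_t\mid H_T,A=1]=-\frac{\operatorname{Cov}(A,Z_t\mid H_T)}{P(A=1\mid H_T)}. \tag{2}$$

A **reversal** is a record with $B_t(H_T)>0$. The case $t=T$ concerns *current* severity.

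| Notation | Meaning |
|---|---|
| $H_T$ | Record up to time $T$ |
| $J$ | Precision of one visit's features |
| $\kappa_A\Lambda_T$ | Cumulative visit rate |
| $B_t(H_T)$ | Bias of the group-blind estimate of $Z_t$ |
| $L_T=\operatorname{logit}\pi_T+(\kappa_0-\kappa_1)\Lambda_T$ | Log-odds of group 1, given the path and no follow-up visit by $T$ |

**Model discussion.** Chiang et al. take $Z_t=Z_0+Rt$, with $Z_0$ and $R$ independent and normal within each group. We keep their observation model and leave the law of $Z$ free. As in their theoretical analysis, both estimates in (2) use the true model, so no reversal below is caused by misspecification.

## 4. Theoretical analysis

This section states the general results and outlines the arguments. Full proofs are in Appendices A and B.

**Definition 1.** The process $Z$ is *regular* if the following hold for every $T$.

- (R1) The variables $Z_t$, $t\le T$, have densities bounded by a common constant $M$.
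- (R2) For every $\varepsilon>0$, as $\Delta\to0$,
$$\sup_{0\le t\le T-\Delta}\mathbb E\big(|Z_{t+\Delta}-Z_t|-\varepsilon\sqrt\Delta\big)_+=o(\Delta).$$

Condition (R2) is our meaning of "smoother than Brownian motion". It holds if the paths have an integrable Lipschitz constant on each bounded interval. Since $(x-\eta)_+\le x^p/\eta^{p-1}$ for $x\ge0$ and $p\ge1$, it also holds if $\mathbb E|Z_t-Z_s|^p\le C|t-s|^{\alpha p}$ with $p(2\alpha-1)>1$.

Thus the model of Chiang et al. is regular. So is $Z_0+Y_t$, where $Z_0$ has a bounded density and $Y$ is an independent random spline with fixed knots and integrable coefficients, an integrated Brownian motion, or a fractional Brownian motion with Hurst index above $1/2$.

**Definition 2.** *Trajectories cross* if two independent copies $Z,Z'$ satisfy, with positive probability, $(Z_s-Z_s')(Z_t-Z_t')<0$ for some $s,t$.

### 4.1 Disparities in initial severity and visit frequency

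**Theorem 1.** *Let $Z$ be regular, let the groups progress alike, and let $\pi$ be nondecreasing. Suppose there is a disparity in initial severity, in visit frequency, or in both.*

*(a) If trajectories do not cross, then $B_t(H_T)<0$ for every $T>0$, every $t\le T$ and every record.*

*(b) If trajectories cross, then $P\big(B_T(H_T)>0\mid A=1\big)>0$ for some $T$.*

To prove (b), we track how well current severity separates the groups, measured by a weighted area under the ROC curve. If there are no reversals, then among patients of equal severity, those in group 1 rise in rank at least as fast on average. For a regular process, this implies that the movement of patients cannot reduce the separation.

At time 0, severity already achieves the best separation possible. We show that it must keep pace with the optimal ranking, which is given by $L_t$. Severity and $L_t$ therefore order every pair of patients in the same way at all times, and this rules out crossing.

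### 4.2 Disparities in progression

For estimates of the whole trajectory, we can allow the groups' severity processes to differ arbitrarily.

**Theorem 2.** *Let $Z$ be regular.*

*(a) Fix $T>0$. Then $B_t(H_T)\le0$ for all $t\le T$ and all records if and only if, for every $t\le T$, $L_T$ is a.s. a nondecreasing function of the single value $Z_t$.*

*(b) If there is a disparity in progression, then $P\big(B_t(H_T)>0\mid A=1\big)>0$ for some $t\le T$.*

Here the rank argument runs both forward and backward in time, so separation is conserved under every posterior. We deduce that once severity is known at one time, the rest of the path carries no further information about the group.

### 4.3 Sharpness

**Theorem 3.** *Let $\pi$ be nondecreasing and let $Z_0$ have a bounded density. In each model below, trajectories cross, yet $B_t(H_T)\le0$ for all $t\le T$ and all records.*

*(a) $Z_t=Z_0+\mu t+\sigma W_t$, where $\sigma>0$ and $W$ is a Brownian motion independent of $(A,Z_0)$.*

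*(b) $Z_t=Z_0(1-t)_++R(t-1)_+$, where $R\sim\mathcal N(0,1)$ is independent of $(A,Z_0)$, and $\kappa_0=\kappa_1$.*

Model (a) satisfies (R1), and it satisfies the moment bound after Definition 1 with $\alpha=1/2$ for every $p$. Model (b) satisfies (R2). So neither condition can be dropped from Theorem 1, and the exponent $1/2$ is exact.

## 5. Reversals in the linear model

We now take $Z_t=Z_0+Rt$. Lines with independent normal intercepts and slopes cross, so Theorem 1 yields reversals for both the initial-severity and the visit-frequency disparity. For initial severity, they are typical.

**Theorem 4.** *Let $R\sim\mathcal N(\mu_R,\sigma_R^2)$, with $\sigma_R>0$, be independent of $(A,Z_0)$. Let $Z_0$ have a density, let $\pi$ be strictly increasing, and let $\kappa_0=\kappa_1$ and $\beta>0$.*

*(a) Whatever the measured features, $B_T(H_T)>0$ whenever*

$$J\sigma_R^2\sum_{i=1}^n t_i\,(T-t_i)\ \ge\ 1. \tag{3}$$

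*(b) Almost surely, $B_T(H_T)>0$ for all sufficiently large $T$.*

*(c) $\displaystyle\liminf_{T\to\infty}T^{-1}\,\mathbb E[B_T(H_T)\mid A=1]>0$.*

A disparity in rate keeps the expected sign for current severity. The reversal required by Theorem 2 appears at the first visit.

**Theorem 5.** *Let $Z_0$ be nondegenerate normal and independent of $(A,R)$. Let $R$ have a density, let $P(A=1\mid R=r)$ be strictly increasing, and let $\kappa_0=\kappa_1$ and $\beta>0$. Then $B_T(H_T)<0<B_0(H_T)$ for every $T>0$ and every record.*

Appendix C proves both results by finding the sign of a mixed derivative of the log-posterior.

**Size of the reversal.** The case $\beta=0$ has a closed form. Let $Z_0\mid A\sim\mathcal N(\mu A,1)$ with $\mu>0$, and let $R$ be as in Theorem 4. In both groups, the posterior precision of $(Z_0,R)$ is

$$\Omega=\operatorname{diag}(1,\sigma_R^{-2})+J\sum_{i=0}^n(1,t_i)^\top(1,t_i).$$

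The posterior means differ by $\Omega^{-1}(\mu,0)^\top$, so

$$\mathbb E[Z_t\mid H_T,A=1]-\mathbb E[Z_t\mid H_T,A=0]=\mu\,\frac{\sigma_R^{-2}-J\sum_i t_i(t-t_i)}{\det\Omega}.$$

At $t=T$, this changes sign exactly at the threshold in (3). With $J=\sigma_R=1$ and visits at times $0,1,2,3$, the gap is $5\mu/13$ at the first visit and $-\mu/13$ at the last.

With $n\to\infty$ evenly spaced visits on $[0,T]$, the gap is $\frac{\mu}{Jn}\big(4-6t/T+o(1)\big)$. The bias is then reversed over the last third of the record, and the final overestimate is half as large as the initial underestimate.

## 6. Discussion

Our results agree with Chiang et al. that ignoring a disparity biases severity estimates. They also show that the direction of the bias cannot be read off from the direction of the disparity. For smooth trajectories, a guarantee of underestimation requires patients to keep their rank forever. Otherwise, correctly accounting for the disparity lowers the estimated current severity of some underserved patients. An audit that finds such patients has not thereby shown that the model is wrong.

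The results have limits. Theorems 1 and 2 give no lower bound on the probability or size of a reversal, and their proofs use records with many closely spaced visits. The lower bound in Theorem 4(c) comes from improving patients who never return. We also compare exact Bayes estimates, whereas the ablations of Chiang et al. refit the remaining parameters, so we draw no conclusion about their heart failure cohort. Condition (3) uses only visit times and two fitted quantities, and would be simple to evaluate in such data.

**Institutional Review Board (IRB).** This work involves no human subjects.

## Appendix A. Preliminary Lemmas

For $T>0$, let $\mathcal Q_T$ be the set of probability measures

$$Q\ \propto\ e^{-\kappa_A\Lambda_T}\prod_{i=0}^n\varphi(Z_{t_i}-y_i)\,P,$$

where $n\ge0$, $t_0=0$, the $y_i$ are real, and $t_1,\dots,t_n\in[0,T]$ need not be distinct. Each $Q$ has a bounded, positive density with respect to $P$. Writing $\operatorname{expit}$ for the inverse of $\operatorname{logit}$, we have

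$$Q(A=1\mid Z_s,\ s\le T)=\operatorname{expit}L_T.$$

Primes denote an independent copy. For $t\le T$, it follows that

$$2\operatorname{Cov}_Q(A,Z_t)=\mathbb E_{Q\otimes Q}\big[(\operatorname{expit}L_T-\operatorname{expit}L_T')(Z_t-Z_t')\big]. \tag{4}$$

Let $\mathsf N(t,T)$ be the statement that $\operatorname{Cov}_Q(A,Z_t)\ge0$ for all $Q\in\mathcal Q_T$.

**Lemma 1.** *$B_t(H_T)$ has the sign of $-\operatorname{Cov}_Q(A,Z_t)$, where $Q$ has the same $(t_i,y_i)$ as $H_T$. Moreover, $\mathsf N(t,T)$ holds if and only if $P(B_t(H_T)>0\mid A=1)=0$.*

*Proof.* Deleting $\kappa_A^n$ from (1) leaves the law within each group unchanged. Both quantities are therefore positive multiples of $\mathbb E[Z_t\mid H_T,A=0]-\mathbb E[Z_t\mid H_T,A=1]$.

For fixed $n$, the covariance is continuous in $(t_i,y_i)$ by dominated convergence. If it is negative somewhere, it is negative on a nonempty open subset of $\{0<t_1<\dots<t_n<T\}\times\mathbb R^{n+1}$. Records have positive density on this set in each group. ∎

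For a finite set $I\subset[0,T]$, let $Z_I=(Z_u)_{u\in I}$ and

$$Y_k^I=Z_I+\xi/\sqrt{kJ},$$

where $\xi$ is a standard normal vector independent of $(A,Z)$.

**Lemma 2.** *If $Q\in\mathcal Q_T$, then $Q(\cdot\mid Y_k^I=y)\in\mathcal Q_T$ for every $y$. Also, $\mathbb E_Q[A\mid Y_k^I]\to\mathbb E_Q[A\mid Z_I]$ in $L^2$ as $k\to\infty$.*

*Proof.* Conditioning multiplies the density by $\prod_{u\in I}\varphi(Z_u-y_u)^k$. This adds $k$ visits at each time in $I$.

Let $h(Z_I)=\mathbb E_Q[A\mid Z_I]$. Then $\mathbb E_Q[A\mid Y_k^I]$ is the $L^2$ projection of $h(Z_I)$ onto functions of $Y_k^I$. So for bounded continuous $g$,

$$\|h(Z_I)-\mathbb E_Q[A\mid Y_k^I]\|_2\le\|h(Z_I)-g(Y_k^I)\|_2\longrightarrow\|h(Z_I)-g(Z_I)\|_2.$$

The right side can be made arbitrarily small. ∎

**Lemma 3.** *Assume (R1) and $\mathsf N(t,T)$. Let $Q\in\mathcal Q_T$ and $h_s(Z_s)=\mathbb E_Q[A\mid Z_s]$.*

*(a) $h_t:\mathbb R\to[0,1]$ can be chosen nondecreasing.*

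*(b) For every $s\le T$ and every bounded, continuous, nondecreasing $f$,*
$$\mathbb E_Q[Af(Z_t)]\ge\mathbb E_Q[h_s(Z_s)f(Z_t)].$$

*Proof.* Write $Y_k^t$ for $Y_k^{\{t\}}$. For any $\tilde Q\in\mathcal Q_T$, differentiating the Gaussian likelihood gives the standard identity

$$\frac{d}{dy}\mathbb E_{\tilde Q}[A\mid Y_k^t=y]=kJ\operatorname{Cov}_{\tilde Q}(A,Z_t\mid Y_k^t=y). \tag{5}$$

The right side is nonnegative by Lemma 2 and $\mathsf N(t,T)$.

(a) The functions $g_k(y)=\mathbb E_Q[A\mid Y_k^t=y]$ are nondecreasing by (5). By Helly's theorem, a subsequence converges pointwise to a nondecreasing $g$. Almost surely, $Y_k^t\to Z_t$ and $Z_t$ is a continuity point of $g$. Hence $g_k(Y_k^t)\to g(Z_t)$ along the subsequence. Lemma 2 gives $g(Z_t)=h_t(Z_t)$ a.s.

(b) Build $Y_k^s$ and $Y_k^t$ from independent noises, and apply (5) to $\tilde Q=Q(\cdot\mid Y_k^s=y)$. Two nondecreasing functions of one variable have nonnegative covariance, so $\operatorname{Cov}_Q(A,f(Y_k^t)\mid Y_k^s)\ge0$. Averaging gives

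$$\mathbb E_Q\big[(A-\mathbb E_Q[A\mid Y_k^s])f(Y_k^t)\big]\ge0.$$

Let $k\to\infty$ and use Lemma 2. ∎

The next lemma shows that reshuffling ranks has only a second-order cost. This is the source of the exponent $1/2$.

**Lemma 4.** *Let $\nu$ be a measure of mass $q\in(0,1]$ under which $Z_s$ and $Z_t$ have densities at most $M$. Set*

$$G_u(z)=\nu(Z_u\le z),\qquad U=G_s(Z_s),\qquad V=G_t(Z_t).$$

*Let $\eta>0$ and $\rho\ge\int(|Z_t-Z_s|-\eta)_+\,d\nu$. Then:*

*(a) $\int(|V-U|-2M\eta)_+\,d\nu\le2M\rho$.*

*(b) $\int h(Z_s)(V-U)\,d\nu\ge-4M^2\eta^2-2M\rho$ for every nondecreasing $h:\mathbb R\to[0,1]$.*

*Proof.* Under $\nu$, both $U$ and $V$ are distributed as Lebesgue measure on $[0,q]$, and $Z_s=G_s^{-1}(U)$ a.e.

(a) We use the optimality of the monotone coupling (Cambanis et al., 1976), which is quick to check here. Let $Z^*=G_t^{-1}(U)$. Then

$$\begin{aligned}\int(Z_t-Z_s-\eta)_+d\nu&=\int_{\mathbb R}\nu(Z_s\le z,\ Z_t>z+\eta)\,dz\\&\ge\int_{\mathbb R}\big(G_s(z)-G_t(z+\eta)\big)_+dz=\int(Z^*-Z_s-\eta)_+d\nu.\end{aligned}$$

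The same holds for the opposite differences, so $\int(|Z^*-Z_s|-\eta)_+d\nu\le\rho$. Since $U=G_t(Z^*)$ and $G_t$ is $M$-Lipschitz,

$$(|V-U|-2M\eta)_+\le M(|Z_t-Z_s|-\eta)_++M(|Z^*-Z_s|-\eta)_+.$$

Integrating proves (a).

(b) The variable $h(Z_s)$ is a nondecreasing $[0,1]$-valued function of $U$. It is therefore a.e. a mixture of indicators $\mathbf 1_{U>u}$ with $u\in[0,q]$, and it suffices to treat one indicator. Define

$$r=(V-u)_+-(U-u)_+-\mathbf 1_{U>u}(V-U).$$

Because $U$ and $V$ have the same law, $\int r\,d\nu=-\int\mathbf 1_{U>u}(V-U)\,d\nu$.

We have $r=(u-V)_+$ if $U>u$, and $r=(V-u)_+$ otherwise. In both cases, with $\delta=2M\eta$,

$$r\le(|V-U|-|U-u|)_+\le(|V-U|-\delta)_++(\delta-|U-u|)_+.$$

The first term integrates to at most $2M\rho$ by (a). The second integrates to at most $\delta^2$. ∎

## Appendix B. Proofs of the General Results

### B.1 Proof of Theorem 1

**Part (a).** Suppose trajectories do not cross. Almost surely $Z_0\ne Z_0'$; say $Z_0>Z_0'$. Then $Z_s\ge Z_s'$ for all $s$, with strict inequality near 0. Either disparity therefore gives $L_T>L_T'$. For fixed $t$, we also have $Z_t\neq Z_t'$ a.s. So (4) is positive, and Lemma 1 gives $B_t(H_T)<0$.

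**Part (b).** Suppose reversals in current severity have probability zero for every $T$. By Lemma 1, $\mathsf N(t,t)$ holds for all $t>0$. We show in four steps that trajectories do not cross.

Define $\nu_t=\varphi(Z_0)e^{-\kappa_A\Lambda_t}P$, with total mass $|\nu_t|$. These measures decrease in $t$ and are bounded by $P$. For $t>0$, we have $\nu_t/|\nu_t|\in\mathcal Q_t$. Fix $T>0$ and take $M$ from (R1).

*Step 1: one time increment.* Let $0\le s<t\le T$ and $\eta>0$. Define $G_s,G_t,U,V$ as in Lemma 4 for the single measure $\nu=\nu_t$, and let $\rho=\mathbb E(|Z_t-Z_s|-\eta)_+$.

Let $h(Z_s)$ and $\bar h(Z_s)$ be the conditional means of $A$ given $Z_s$ under $\nu_s$ and $\nu_t$, respectively. We can take $h$ nondecreasing: use Lemma 3(a) and $\mathsf N(s,s)$ if $s>0$, and $h=\pi$ if $s=0$. With $g=\operatorname{sgn}(\bar h-h)$, and all three functions evaluated at $Z_s$,

$$\int|\bar h-h|\,d\nu_t=\int(A-h)g\,d\nu_t=-\int(A-h)g\,d(\nu_s-\nu_t)\le|\nu_s|-|\nu_t|.$$

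Apply Lemma 3(b) with $\mathsf N(t,t)$ and $f=G_t$, noting that $U$ is a function of $Z_s$. Then apply both parts of Lemma 4. This gives

$$\begin{aligned}\int A(V-U)\,d\nu_t&\ge\int\bar h\,(V-U)\,d\nu_t\\&\ge\int h\,(V-U)\,d\nu_t-\int|\bar h-h|\,|V-U|\,d\nu_t\\&\ge-4M^2\eta^2-4M\rho-2M\eta\,(|\nu_s|-|\nu_t|).\end{aligned} \tag{6}$$

*Step 2: summing the increments.* Set

$$w_t^1=\varphi(Z_0)\,\pi(Z_0)\,e^{-\kappa_1\Lambda_t},\qquad w_t^0=\varphi(Z_0)\,(1-\pi(Z_0))\,e^{-\kappa_0\Lambda_t}.$$

For independent copies $Z,Z'$ under $P$, let

$$K_t=w_t^1w_t'^{\,0}-w_t^0w_t'^{\,1},\qquad\chi_t=\operatorname{sgn}(Z_t-Z_t').$$

Since $w_t^1/w_t^0=e^{L_t}$, the sign of $K_t$ is that of $L_t-L_t'$. The path $K$ is continuously differentiable. It is a difference of two nonincreasing $[0,1]$-valued functions, so $\int_0^T|\dot K_t|\,dt\le2$.

Because the groups progress alike, for $u\in\{s,t\}$ we have

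$$\mathbb E[K_t\chi_u]=\iint(A-A')\chi_u\,d\nu_t\,d\nu_t=2\int A\,\big(2G_u(Z_u)-|\nu_t|\big)\,d\nu_t.$$

So $\mathbb E[K_t(\chi_t-\chi_s)]$ is four times the left side of (6).

Take $\Delta=T/m$, $s_j=j\Delta$ and $\eta=\varepsilon\sqrt\Delta$. Then

$$\mathbb E[K_T\chi_T-K_0\chi_0]=\sum_{j<m}\mathbb E\big[K_{s_{j+1}}(\chi_{s_{j+1}}-\chi_{s_j})\big]+\sum_{j<m}\mathbb E\big[(K_{s_{j+1}}-K_{s_j})\chi_{s_j}\big].$$

By (6) and (R2), the first sum is at least

$$-16M^2\varepsilon^2T-m\cdot o(\Delta)-8M\varepsilon\sqrt\Delta.$$

By (R1) and Fubini's theorem, almost surely $Z_t\ne Z_t'$ for almost every $t$, and $\chi$ is constant near any such $t$. Dominated convergence shows that the second sum tends to $\mathbb E\int_0^T\chi_t\dot K_t\,dt$.

Finally, $K_0\chi_0=|K_0|$ because $\pi$ is nondecreasing. Letting $m\to\infty$ and then $\varepsilon\to0$ gives

$$\mathbb E[K_T\chi_T]\ \ge\ \mathbb E|K_0|+\mathbb E\int_0^T\chi_t\dot K_t\,dt. \tag{7}$$

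*Step 3: comparison with the optimal ranking.* We have $|K_T|=|K_0|+\int_0^T\operatorname{sgn}(K_t)\dot K_t\,dt$. Taking expectations and subtracting (7),

$$0\le\mathbb E\big[|K_T|-K_T\chi_T\big]\le\mathbb E\int_0^T(\operatorname{sgn}K_t-\chi_t)\dot K_t\,dt. \tag{8}$$

Direct differentiation gives

$$\dot K_t=-\big(\kappa_1e^{\beta Z_t}+\kappa_0e^{\beta Z_t'}\big)K_t+(\kappa_0-\kappa_1)\big(e^{\beta Z_t}-e^{\beta Z_t'}\big)w_t^0w_t'^{\,1}.$$

If $\chi_t=1$ and $K_t\le0$, then $\dot K_t\ge0$. If $\chi_t=-1$ and $K_t\ge0$, then $\dot K_t\le0$. In every other case with $\chi_t\ne0$, we have $\operatorname{sgn}K_t=\chi_t$.

The last integrand in (8) is therefore nonpositive almost everywhere, so $K_T\chi_T=|K_T|$ a.s. Applying this to all rational $T$ and using continuity, we find that almost surely

$$(L_t-L_t')(Z_t-Z_t')\ge0\quad\text{for all }t\ge0. \tag{9}$$

*Step 4: no crossing.* Let $\ell_t=L_t-L_t'$, so that $\dot\ell_t=(\kappa_0-\kappa_1)(e^{\beta Z_t}-e^{\beta Z_t'})$. By (9), $\ell_t\dot\ell_t\ge0$, and so $|\ell_t|$ is nondecreasing.

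Suppose $Z_0>Z_0'$. Either disparity gives $\ell_t>0$ for small $t>0$, and hence for all $t>0$. Then (9) gives $Z_t\ge Z_t'$ for all $t$. The case $Z_0<Z_0'$ is symmetric, and $Z_0=Z_0'$ has probability zero. ∎

### B.2 Proof of Theorem 2

**Part (a).** If $L_T$ is a nondecreasing function of $Z_t$, then (4) is nonnegative and Lemma 1 gives $B_t(H_T)\le0$. For the converse, Lemma 1 lets us assume $\mathsf N(t,T)$ for all $t\le T$.

*Step 1: separation is conserved.* Fix $Q\in\mathcal Q_T$. Since $dQ/dP$ is bounded, (R1) and (R2) hold under $Q$, with some density bound $M_Q$. Let $G_t$ be the distribution function of $Z_t$ under $Q$, and set $c(t)=\mathbb E_Q[A\,G_t(Z_t)]$.

For $s,t\le T$ in either order, Lemmas 3 and 4(b) give

$$c(t)-c(s)\ge\mathbb E_Q\big[h_s(Z_s)\big(G_t(Z_t)-G_s(Z_s)\big)\big]\ge-4M_Q^2\varepsilon^2|t-s|-o(|t-s|).$$

The remainder is uniform in $s,t$. Subdividing the interval and then letting $\varepsilon\to0$ gives $c(t)\ge c(s)$ for all $s,t$. So $c$ is constant.

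Since $h_t$ is nondecreasing,

$$4c(t)-2\mathbb E_QA=\mathbb E_{Q\otimes Q}\big[(A-A')\operatorname{sgn}(Z_t-Z_t')\big]=\mathbb E_{Q\otimes Q}|h_t(Z_t)-h_t(Z_t')|.$$

By Jensen's inequality and the triangle inequality, the right side lies between $\mathbb E_Q|h_t(Z_t)-\mathbb E_QA|$ and twice that quantity. Hence, for all $Q\in\mathcal Q_T$ and $s,t\le T$,

$$\mathbb E_Q\big|\mathbb E_Q[A\mid Z_t]-\mathbb E_QA\big|\le2\,\mathbb E_Q\big|\mathbb E_Q[A\mid Z_s]-\mathbb E_QA\big|. \tag{10}$$

*Step 2: one severity value is sufficient.* Fix $Q\in\mathcal Q_T$, a finite set $I\subset[0,T]$, a point $s\in I$ and any $t\le T$. Write $Y_k=Y_k^I$. Apply (10) to $Q(\cdot\mid Y_k=y)$ and average over $y$:

$$\begin{aligned}\mathbb E_Q\big|\mathbb E_Q[A\mid Y_k,Z_t]-\mathbb E_Q[A\mid Y_k]\big|&\le2\,\mathbb E_Q\big|\mathbb E_Q[A\mid Y_k,Z_s]-\mathbb E_Q[A\mid Y_k]\big|\\&\le2\,\mathbb E_Q\big|\mathbb E_Q[A\mid Z_I]-\mathbb E_Q[A\mid Y_k]\big|.\end{aligned}$$

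The second line uses Jensen's inequality and $\mathbb E_Q[A\mid Y_k,Z_I]=\mathbb E_Q[A\mid Z_I]$. It tends to 0 by Lemma 2. So for bounded continuous $f$,

$$\mathbb E_Q\big[(A-\mathbb E_Q[A\mid Z_I])f(Z_I,Z_t)\big]=\lim_k\mathbb E_Q\big[(A-\mathbb E_Q[A\mid Y_k])f(Y_k,Z_t)\big]=0.$$

That is, $\mathbb E_Q[A\mid Z_I,Z_t]=\mathbb E_Q[A\mid Z_I]$.

Start from $I=\{s\}$ and add the points of a countable dense subset of $[0,T]$ one at a time. Martingale convergence and path continuity give $\operatorname{expit}L_T=h_s(Z_s)$ a.s. Since $h_s$ is nondecreasing and $s$ was arbitrary, this proves (a).

**Part (b).** Suppose reversals have probability zero for all $t\le T$. By Lemma 1 and part (a), each $L_T$ is a.s. a function of $Z_0$.

Let $P_0=P(\cdot\mid A=0)$. The odds $O_T=\pi_T/(1-\pi_T)$ are a constant multiple of the likelihood ratio between the groups' path laws on $[0,T]$. These laws are equivalent, so $O$ is a $P_0$-martingale.

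We have $O_T=e^{L_T}e^{-(\kappa_0-\kappa_1)\Lambda_T}$ and $\mathbb E_{P_0}[O_T\mid Z_0]=O_0$. Solving for $e^{L_T}$ gives

$$O_T=O_0\,\frac{e^{-(\kappa_0-\kappa_1)\Lambda_T}}{\mathbb E_{P_0}\big[e^{-(\kappa_0-\kappa_1)\Lambda_T}\mid Z_0\big]}\quad\text{a.s.}$$

Compute the denominator from a regular conditional law. Both numerator and denominator are then positive, continuous and monotone in $T$. So $O$ has a continuous version of locally finite variation.

A continuous martingale of finite variation is constant (Revuz and Yor, 1999, Chapter IV, §1). Hence $\pi_T=\pi_0$ a.s. under $P_0$, and by equivalence under $P$. The groups therefore progress alike. ∎

### B.3 Proof of Theorem 3

In both models, $Z_2-Z_2'$ has the opposite sign to $Z_0-Z_0'$ with positive probability. So trajectories cross.

**Part (a).** We use the continuous FKG inequality (Karlin and Rinott, 1980). It states that if a density on $\mathbb R^d$ satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then any two coordinatewise nondecreasing functions have nonnegative covariance, provided they and their product are integrable.

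Take a grid $0=s_0<\dots<s_m=T$ containing $t$ and the visit times. In (1), replace $\Lambda_T$ by its Riemann sum $\tilde\Lambda$. In group 0, the resulting density of the grid values is a product of functions of one coordinate and the factors

$$\exp\Big(\frac{z_jz_{j+1}}{\sigma^2(s_{j+1}-s_j)}\Big).$$

It therefore satisfies the FKG condition.

The ratio of the group 1 density to the group 0 density is proportional to $\exp\big(\operatorname{logit}\pi(z_0)+(\kappa_0-\kappa_1)\tilde\Lambda\big)$. This is nondecreasing in every coordinate, so the mean of $Z_t$ is at least as large in group 1 as in group 0. Refining the grid and using dominated convergence gives $B_t(H_T)\le0$.

**Part (b).** Each $Z_s$ depends on at most one of $Z_0$ and $R$, and $\kappa_0=\kappa_1$. Hence (1) factorizes, leaving $R$ independent of $(A,Z_0)$. It follows that

$$\operatorname{Cov}(A,Z_t\mid H_T)=(1-t)_+\operatorname{Cov}(\pi(Z_0),Z_0\mid H_T)\ge0.\qquad∎$$

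## Appendix C. Proofs for the Linear Model

Write $\kappa=\kappa_0=\kappa_1$. The likelihood in (1) then does not depend on $A$.

We use a standard monotone likelihood ratio fact. Suppose $(U,V)$ has density proportional to $f(u)e^{\ell(u,v)}$ on a product of intervals, with $\partial_u\partial_v\ell<0$ and $V$ integrable. Then $\mathbb E[V\mid U=u]$ is strictly decreasing. Hence $\operatorname{Cov}(g(U),V)<0$ for every bounded, strictly increasing $g$. If $\partial_u\partial_v\ell>0$, the covariance is positive.

### C.1 Proof of Theorem 4

Here $\mathbb E[A\mid Z,H_T]=\pi(Z_0)$.

**Part (a).** Use the coordinates $(u,v)=(Z_0,Z_T)$, so that $R=(v-u)/T$ and $Z_s=(1-s/T)u+(s/T)v$. Take $f$ to be the density of $Z_0$. By (1),

$$T^2\,\partial_u\partial_v\ell=\frac1{\sigma_R^2}-J\sum_{i=1}^nt_i(T-t_i)-\kappa\beta^2\int_0^Ts(T-s)e^{\beta Z_s}\,ds.$$

Under (3), this is negative everywhere. So $\operatorname{Cov}(A,Z_T\mid H_T)<0$, and (2) gives $B_T(H_T)>0$.

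**Part (b).** If the patient ever has a follow-up visit, at time $t_1$, then (3) holds for all $T\ge t_1+1/(J\sigma_R^2t_1)$.

Suppose instead that the patient never returns. In the coordinates $(u,r)=(Z_0,R)$, as $T\to\infty$,

$$e^{-\kappa\Lambda_T}\ \downarrow\ \mathbf 1_{r<0}\exp\Big(\frac{\kappa e^{\beta u}}{\beta r}\Big).$$

By dominated convergence, $\operatorname{Cov}(A,Z_0\mid H_T)$ and $\operatorname{Cov}(A,R\mid H_T)$ tend to their finite values under the limiting posterior. On $r<0$, that posterior has

$$\partial_u\partial_r\ell=-\kappa e^{\beta u}/r^2<0,$$

so the second limit is strictly negative. Therefore

$$\operatorname{Cov}(A,Z_T\mid H_T)=\operatorname{Cov}(A,Z_0\mid H_T)+T\operatorname{Cov}(A,R\mid H_T)\longrightarrow-\infty.$$

**Part (c).** For every record with $T>0$, the posterior of $(Z_0,R)$ satisfies

$$\partial_u\partial_r\ell=-J\sum_it_i-\kappa\beta^2\int_0^Ts\,e^{\beta Z_s}ds<0. \tag{11}$$

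Thus $-\operatorname{Cov}(A,R\mid H_T)\ge0$ for every record. By (2) and the bound $|\operatorname{Cov}(A,Z_0\mid H_T)|\le\mathbb E[|Z_0|\mid H_T]$,

$$P(A=1)\,\mathbb E[B_T(H_T)\mid A=1]=-\mathbb E\operatorname{Cov}(A,Z_T\mid H_T)\ \ge\ -\mathbb E|Z_0|+T\,\mathbb E\big[-\operatorname{Cov}(A,R\mid H_T)\big].$$

A patient never returns with probability $\mathbb E\,e^{-\kappa\Lambda_\infty}$, which is positive because $P(R<0)>0$. On that event, the proof of (b) shows that $-\operatorname{Cov}(A,R\mid H_T)$ has a positive limit. Fatou's lemma completes the proof. ∎

### C.2 Proof of Theorem 5

Now $\mathbb E[A\mid Z,H_T]$ is a strictly increasing function of $R$. Take $f$ to be the density of $R$. Formula (11) is unchanged, so $\operatorname{Cov}(A,Z_0\mid H_T)<0$ and $B_0(H_T)>0$.

In the coordinates $(r,v)=(R,Z_T)$, we have $Z_s=v-r(T-s)$ and

$$\partial_r\partial_v\ell=\frac{T}{\operatorname{Var}Z_0}+J\sum_{i=0}^n(T-t_i)+\kappa\beta^2\int_0^T(T-s)e^{\beta Z_s}ds>0.$$

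So $\operatorname{Cov}(A,Z_T\mid H_T)>0$ and $B_T(H_T)<0$. ∎
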